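# When do the components of a vector inverse mixed quasi-variational inequality determine its solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector inverse mixed quasi-variational inequalities (VIMQVI) in $\mathbb R^n$ under the hypotheses used to derive their error bounds: each component has Lipschitz, strongly monotone data, and its generalized $f$-projection onto the moving set depends on the state with a sufficiently small Lipschitz constant. Each component then has exactly one solution. We ask whether the vector problem can have further solutions when these coincide.

For $n\le2$ it cannot. Moreover, the residual, regularized and D-gap functions, minimized over all weights, give global error bounds with or without a common solution. For $n\ge3$, every nonempty closed subset of a hyperplane is congruent to the solution set of such a problem, with a number of criteria depending only on $n$, and these error bounds can fail for any prescribed modulus.

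We also measure the loss exactly when the convex terms have $M$-Lipschitz gradients and the projection condition holds uniformly in the parameter $\rho$. Averaging the criteria multiplies the projection constant by at most $1$ if $\rho M\le4$, and by at most $(\rho M+4)/(4\sqrt{\rho M})$ otherwise. This factor is best possible for $n\ge3$.

**MSC:** 49J40; 49J53; 90C29; 90C33

**Keywords:** Vector inverse mixed quasi-variational inequality; Generalized $f$-projection operator; Common solution; Gap function; Error bounds

## 1 Introduction

A strongly monotone quasi-variational inequality has a unique solution if its constraint set moves slowly enough. Following Noor and Oettli [1], the motion is usually measured by the Lipschitz constant of the projection onto that set; see also [2, 3]. Aussel et al. [4] obtained gap functions and error bounds for inverse quasi-variational inequalities. Li and Zou [5] added a convex term, using the generalized $f$-projection of Wu and Huang [6].

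Vector problems on a fixed set are commonly treated by scalarization. Lee et al. [7] used it to describe the solution sets of strongly monotone vector variational inequalities. Gap functions and error bounds on fixed sets were developed by Charitha and Dutta [8] and, for multiobjective optimization, by Tanabe et al. [9].

Wang et al. [10] combined these models in the vector inverse mixed quasi-variational inequality (VIMQVI), which was later extended to set-valued data [11]. Their hypotheses concern one component at a time, together with the assumption that the components have a common solution. Their three gap functions are minima over the components, so they vanish exactly where some component is solved.

A vector solution need not solve any component, although the proof of [10, Theorem 3.1] assumes that it does. For example, the unconstrained problem on $\mathbb R$ with $F_1(x)=x$ and $F_2(x)=x-1$ has solution set $[0,1]$. Examples of this kind are excluded by the common solution assumption. This suggests the following question.

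*Under the hypotheses of the error bounds in [10], is the common solution of the components the only solution of VIMQVI?*

The answer is yes if there is only one criterion, if the convex terms are absent, or if the set does not move (Remark 2.1). The question therefore arises only when the vector, mixed and quasi features occur together. We show that its answer depends on the dimension.

In Section 3 we prove that the answer is yes for $n\le2$, with no differentiability assumption and no further smallness assumption. We also obtain global error bounds for exact gap functions without assuming a common solution.

In Section 4 we treat all dimensions, for convex terms with Lipschitz gradients and a projection condition that is uniform in its parameter. We find the best Lipschitz constant for the projections associated with averaged criteria. This gives an exact uniqueness threshold for the model $F_i(x)=x-z_i$, $h(x)=x$.

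In Section 5 we show that for $n\ge3$ the solution set can be any nonempty closed subset of a hyperplane, however small the projection constants are. We also show that the exact gap functions need not admit an error bound. The inequalities in [10] are not contradicted, since their proofs estimate the distance to the common solution.

The closest quantitative result known to us is due to Zamani, Glineur and Hendrickx [12, Theorem 5.1]. If smooth strongly convex functions with condition number $\kappa$ have their minimizers in a unit ball, then the minimizer of their sum lies in the concentric ball of radius $(\kappa+1)/(2\sqrt\kappa)$. That theorem has no moving constraint. For the relevant value $\kappa=1+\rho M$, its constant exceeds $1$ whenever $\rho M>0$ and is asymptotically twice ours. As in their proof, we finish by combining quadratic inequalities with explicit multipliers.

## 2 Preliminaries

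Let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty closed convex values, let $h,F_i:\mathbb R^n\to\mathbb R^n$, and let $f_i:\mathbb R^n\to\mathbb R$ be convex $(i=1,\dots,m)$. VIMQVI asks for $x$ such that $h(x)\in K(x)$ and
$$\big(\langle F_i(x),y-h(x)\rangle+f_i(y)-f_i(h(x))\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in K(x).$$
The feasibility requirement is printed as $x\in K(x)$ in [10], but the proofs there use $h(x)\in K(x)$. We denote the solution set by $\mathrm{Sol}$.

Let $\Lambda$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Lambda$ put $F_\lambda=\sum\lambda_iF_i$ and $f_\lambda=\sum\lambda_if_i$, and denote the scalar problem with these data by $(\mathrm{IMQVI})^\lambda$. The *components* correspond to the vertices of $\Lambda$.

For a finite convex function $f$ and a nonempty closed convex set $C$, the generalized $f$-projection is
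$$\Pi_C^fz=\operatorname*{argmin}_{y\in C}\Big\{f(y)+\tfrac12\|y-z\|^2\Big\}.$$
The operator used in [10] is $\Pi_C^{\rho f}$, and $P_C=\Pi_C^0$ is the metric projection. We have $y=\Pi^f_Cz$ if and only if $z-y\in\partial f(y)+N_C(y)$. Both $\Pi_C^f$ and $I-\Pi_C^f$ are firmly nonexpansive.

We use the following hypotheses.

**(H1)** Each $F_i$ is $L_i$-Lipschitz, $h$ is $l$-Lipschitz, and there are $\mu_i>0$ such that
$$\langle F_i(x)-F_i(x'),h(x)-h(x')\rangle\ge\mu_i\|x-x'\|^2\qquad\forall x,x'.$$

**(H2)** For some $\rho>0$ and all $i$,
$$\big\|\Pi^{\rho f_i}_{K(x)}z-\Pi^{\rho f_i}_{K(x')}z\big\|\le k_i\|x-x'\|\qquad\forall x,x',z,\tag{1}$$
and
$$q:=\max_i\frac{k_i(\rho L_i+l)}{\rho\mu_i}<1.$$

**(H3)** The components have a common solution.

The inequality $q<1$ is the requirement $k_i<\mu_i/L_i$, $\rho>k_il/(\mu_i-k_iL_i)$ of [10, Theorem 3.2]. We impose (1) for all $z$, whereas [10] takes $z$ in the range of $h-\rho F_i$. That range is all of $\mathbb R^n$ when $\rho>l^2/\mu_i$.

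We say that (1) holds *uniformly* if it holds for every $\rho>0$ with the same constants. In that case (H2) follows from $k_i<\mu_i/L_i$. All counterexamples in Sections 4 and 5 satisfy (1) uniformly.

Two consequences will be used often. Since $\Pi^{\rho f_i}_C$ maps onto $C$, (1) makes $K$ $k_i$-Lipschitz in the Hausdorff distance. Also, (H1) gives
$$\|h(x)-h(x')\|\ge(\mu_i/L_i)\|x-x'\|.\tag{2}$$
By invariance of domain, $h$ is therefore a bi-Lipschitz bijection of $\mathbb R^n$.

For $\rho>0$ define
$$R^\lambda_\rho(x)=h(x)-\Pi^{\rho f_\lambda}_{K(x)}[h(x)-\rho F_\lambda(x)],$$
$$\phi^\lambda_\rho(x)=\sup_{y\in K(x)}\Big\{\langle F_\lambda(x),h(x)-y\rangle+f_\lambda(h(x))-f_\lambda(y)-\frac{\|h(x)-y\|^2}{2\rho}\Big\}.$$
The scalar case of [10, Lemma 4.1 and Theorem 4.2] gives, for $\alpha>\beta>0$,
$$\|R_\rho^\lambda(x)\|^2\le2\rho\,\phi^\lambda_\rho(x)\quad\text{if }h(x)\in K(x),\tag{3}$$
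$$\frac{\alpha-\beta}{2\alpha\beta}\|R^\lambda_\beta\|^2\le\phi^\lambda_\alpha-\phi^\lambda_\beta\le\frac{\alpha-\beta}{2\alpha\beta}\|R^\lambda_\alpha\|^2.\tag{4}$$

By the theorem of the alternative for strict convex inequalities, $x\in\mathrm{Sol}$ if and only if $x$ solves $(\mathrm{IMQVI})^\lambda$ for some $\lambda\in\Lambda$. The latter means that $R^\lambda_\rho(x)=0$. Hence
$$\hat r_\rho=\min_{\lambda\in\Lambda}\|R_\rho^\lambda\|,\qquad\hat\phi_\rho=\min_{\lambda\in\Lambda}\phi^\lambda_\rho,\qquad\hat G_{\alpha\beta}=\min_{\lambda\in\Lambda}(\phi_\alpha^\lambda-\phi^\lambda_\beta)$$
are nonnegative and vanish exactly on $\mathrm{Sol}$. Here $\hat\phi_\rho$ is considered only at feasible points, and the minima are attained by continuity in $\lambda$. We call these the *exact gap functions*. The functions of [10] are the same minima taken over the vertices of $\Lambda$.

Under (H1), $F_\lambda\circ h^{-1}$ is Lipschitz and strongly monotone. Thus, for each $x$, there is exactly one point $s=s_\lambda(x)$ with
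$$0\in F_\lambda(s)+\sum_i\lambda_i\partial f_i(h(s))+N_{K(x)}(h(s)).\tag{5}$$
The solutions of $(\mathrm{IMQVI})^\lambda$ are the fixed points of $s_\lambda$. Put $L_\lambda=\sum\lambda_iL_i$ and $\mu_\lambda=\sum\lambda_i\mu_i$. The next lemma is the usual residual estimate (compare [4, 13]).

**Lemma 2.1** *Assume (H1). For all $x,x'$ and $\rho>0$,*
$$\|x-s_\lambda(x')\|\le\frac{\rho L_\lambda+l}{\rho\mu_\lambda}\Big\|h(x)-\Pi^{\rho f_\lambda}_{K(x')}[h(x)-\rho F_\lambda(x)]\Big\|.$$
*Consequently, if $f_\lambda$ satisfies (1) with constant $k$, then $s_\lambda$ is Lipschitz with constant $k(\rho L_\lambda+l)/(\rho\mu_\lambda)$.*

*Proof* Let $R$ be the vector on the right and let $s=s_\lambda(x')$. Monotonicity of $\partial f_\lambda+N_{K(x')}$ at $h(x)-R$ and $h(s)$ gives
$$\langle R/\rho-F_\lambda(x)+F_\lambda(s),\,h(x)-h(s)-R\rangle\ge0.$$
Hence $\mu_\lambda\|x-s\|^2\le(L_\lambda+l/\rho)\|R\|\|x-s\|$. For the second assertion take $x=s_\lambda(x'')$, so that $\|R\|\le k\|x'-x''\|$. ∎

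In particular, (H1) and (H2) give each component exactly one solution.

**Lemma 2.2** *Assume (H1), and let every $s_\lambda$ be a contraction with the same constant $q'<1$. Then:*

(a) *Every $(\mathrm{IMQVI})^\lambda$ has exactly one solution.*

(b) *Under (H3), $\mathrm{Sol}$ consists of the common solution alone.*

(c) *With $C_\rho=(1-q')^{-1}\max_i(\rho L_i+l)/(\rho\mu_i)$, for all $\rho>0$ and $\alpha>\beta>0$,*
$$d(x,\mathrm{Sol})\le C_\rho\hat r_\rho(x),\qquad d(x,\mathrm{Sol})\le C_\beta\sqrt{\frac{2\alpha\beta}{\alpha-\beta}\hat G_{\alpha\beta}(x)}\qquad\forall x\in\mathbb R^n.$$
*Moreover, $d(x,\mathrm{Sol})\le C_\rho(2\rho\hat\phi_\rho(x))^{1/2}$ whenever $h(x)\in K(x)$.*

*Proof* Part (a) is Banach's theorem. A common solution of the components solves every $(\mathrm{IMQVI})^\lambda$, which gives (b). The fixed point of $s_\lambda$ belongs to $\mathrm{Sol}$ and lies within $\|x-s_\lambda(x)\|/(1-q')$ of $x$. Now apply Lemma 2.1, (3) and (4), and minimize over $\lambda$. ∎

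*Remark 2.1* Under (H1) and (H2), Lemma 2.2 applies if $K$ is constant, since each $s_\lambda$ is then constant. It also applies if $f_1=\dots=f_m$, by Lemma 2.1 with $k=\min_ik_i$. The difficulty lies in passing from different functions $f_i$ to their averages while the set moves.

The last lemma will be used to verify (1) in examples.

**Lemma 2.3** *Let $A,B$ be nonempty closed convex sets. Suppose that for every $a\in A$ and $v\in\partial f(a)+N_A(a)$ there is $b\in B$ with $\|b-a\|\le\delta$ and $v\in\partial f(b)+N_B(b)$. Then $\|\Pi_A^{\rho f}z-\Pi^{\rho f}_Bz\|\le\delta$ for all $z$ and all $\rho>0$.*

*Proof* Take $a=\Pi_A^{\rho f}z$ and $v=(z-a)/\rho$. The corresponding point $b$ equals $\Pi_B^{\rho f}(z+b-a)$. Nonexpansiveness of $I-\Pi^{\rho f}_B$ at $z$ and $z+b-a$ gives $\|a-\Pi_B^{\rho f}z\|\le\|b-a\|$. ∎

## 3 Uniqueness and error bounds in the plane

The dimension enters only through the following fact.

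**Lemma 3.1** *Let $\zeta,v_i,d_i\in\mathbb R^2$, let $\lambda\in\Lambda$, and put $v=\sum\lambda_iv_i$. If*
$$\langle v_i,\zeta\rangle>0,\qquad\langle v_i,d_i\rangle>0,\qquad\langle v,d_i\rangle\le0\qquad(i=1,\dots,m),$$
*then $0\in\operatorname{conv}\{\zeta,d_1,\dots,d_m\}$.*

*Proof* Otherwise some vector $w$ has positive inner product with $\zeta$ and with every $d_i$. Let $\zeta^\perp$ denote $\zeta$ rotated by a right angle. Write $v_i=\sigma_iw+\tau_i\zeta^\perp$ and $v=\sigma w+\tau\zeta^\perp$. Then $\sigma_i>0$ and $\sigma>0$, and $\tau/\sigma$ is a convex combination of the numbers $\tau_i/\sigma_i$.

Thus $\tau/\sigma$ lies between $0$ and $\tau_i/\sigma_i$ for some $i$. For this $i$, the vector $v/\sigma$ is a convex combination of $w$ and $v_i/\sigma_i$. Hence $\langle v,d_i\rangle>0$, a contradiction. ∎

**Theorem 3.1** *Let $n\le2$, and assume (H1) and (H2). Then every $s_\lambda$ is a contraction with the constant $q$ of (H2). Hence all conclusions of Lemma 2.2 hold with $q'=q$.*

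*Proof* Fix $\lambda$ and parametrize a segment in $\mathbb R^n$ by arc length $t\in[0,T]$. Let $K_t$ and $x(t)$ be the values of $K$ and $s_\lambda$ along it. We must prove that $\|x(T)-x(0)\|\le qT$.

By (5), choose $\xi_i(t)\in\partial f_i(h(x(t)))$ and $\nu(t)\in N_{K_t}(h(x(t)))$ such that
$$\sum_i\lambda_i\big(F_i(x(t))+\xi_i(t)\big)+\nu(t)=0.\tag{6}$$
When comparing two times $t$ and $t'$, we write $a=h(x(t))$, $b=h(x(t'))$, $\nu=\nu(t)$ and $\nu'=\nu(t')$. The symbol $\Delta$ denotes the increment from $t$ to $t'$.

*Step 1: $x(\cdot)$ is continuous.* Put $\delta=k_1|t'-t|$ and choose $a'\in K_{t'}$ with $\|a'-a\|\le\delta$. Since $d(b,K_t)\le\delta$, we have $\langle\nu,b-a\rangle\le\|\nu\|\delta$. By (6),
$$f_\lambda(b)\ge f_\lambda(a)-\langle F_\lambda(x(t))+\nu,b-a\rangle.$$
Testing the variational inequality at time $t'$ with $a'$ therefore gives
$$\mu_\lambda\|\Delta x\|^2\le\big(\|F_\lambda(x(t))\|+L_\lambda\|\Delta x\|+\|\nu\|\big)\delta+f_\lambda(a')-f_\lambda(a).$$
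Thus $\Delta x\to0$ as $t'\to t$.

*Step 2: a countable exceptional set.* Let $\xi=(\xi_1,\dots,\xi_m)$. Call $t\in[0,T)$ exceptional if there is no sequence $t_j>t$ with $t_j\to t$ and $\xi(t_j)\to\xi(t)$. For such $t$ there are a ball $U$ with rational center and radius, and a rational $r>t$, such that $t$ is the largest time below $r$ at which $\xi\in U$. The pair $(U,r)$ determines $t$, so only countably many times are exceptional.

*Step 3: if $t\in[0,T)$ is not exceptional and $\bar q>q$, then $\|\Delta x\|<\bar q(t'-t)$ for some $t'>t$.* Suppose instead that $\|\Delta x\|\ge\bar q(t'-t)$ for all $t'>t$. Put
$$e_i=\Pi^{\rho f_i}_{K_{t'}}[a+\rho(\xi_i(t)+\nu)],\qquad d_i=e_i-b,\qquad v_i=\nu-\Delta F_i-\Delta\xi_i.$$
If $K_{t'}$ is replaced by $K_t$, the projection defining $e_i$ equals $a$. Hence (1) and (2) give
$$\|e_i-a\|\le k_i(t'-t)\le(q/\bar q)\|b-a\|.$$
Consequently,
$$d\big(b,\operatorname{conv}\{a,e_1,\dots,e_m\}\big)\ge(1-q/\bar q)\|b-a\|>0,\qquad\|d_i\|\le2\|b-a\|.\tag{7}$$

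By (6), $\sum\lambda_iv_i=\nu'$. Since $e_i\in K_{t'}$, we have $\langle\nu',d_i\rangle\le0$.

The monotone operator $\partial f_i+N_{K_{t'}}$ contains $\xi_i(t)+\nu-(e_i-a)/\rho$ at $e_i$, and it contains $\xi_i(t')$ at $b$. Therefore
$$\begin{aligned}\langle v_i,d_i\rangle&\ge\big\langle(e_i-a)/\rho-\Delta F_i,\,(e_i-a)-(b-a)\big\rangle\\&\ge\mu_i\|\Delta x\|^2-(L_i+l/\rho)k_i(t'-t)\|\Delta x\|>0.\end{aligned}$$
To apply Lemma 3.1, it remains to choose $\zeta$.

If $\nu=0$, take $\zeta=a-b$. Then $\langle v_i,\zeta\rangle=\langle\Delta F_i+\Delta\xi_i,b-a\rangle>0$. The lemma gives $b\in\operatorname{conv}\{a,e_1,\dots,e_m\}$, contrary to (7).

If $\nu\ne0$, Steps 1 and 2 allow us to choose $t'$ so that
$$\varepsilon:=\max_i\|v_i-\nu\|<\tfrac12(1-q/\bar q)\|\nu\|.$$
The lemma applies with $\zeta=\nu$. It shows that some convex combination $\bar d$ of the $d_i$ is a nonpositive multiple of $\nu$. Since $-\langle\nu,d_i\rangle\le\varepsilon\|d_i\|$, we obtain
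$$\|\nu\|\|\bar d\|=-\langle\nu,\bar d\rangle\le2\varepsilon\|b-a\|.$$
As $b+\bar d\in\operatorname{conv}\{e_1,\dots,e_m\}$, this again contradicts (7).

*Step 4: conclusion.* Let $g(t)=\|x(t)-x(0)\|-\bar qt$, and suppose $g(T)>0$. Choose $c\in(0,g(T))$ that is not a value of $g$ at an exceptional time. Let $t$ be the last time with $g(t)=c$. Then $g>c$ on $(t,T]$, whereas Step 3 gives $t'>t$ with $g(t')<c$. Hence $g(T)\le0$. Letting $\bar q\downarrow q$ completes the proof. ∎

*Remark 3.1* For $n\le2$, the three functions of [10] are thus gap functions under (H1)–(H3). The error bounds of Theorem 3.1 do not need (H3), and they use smaller functions. For $m=1$, the constant $C_\rho$ is that of [10, Theorem 3.2].

## 4 The sharp constant for smooth convex terms

Define
$$A(s)=\begin{cases}1,&0\le s\le4,\\[1mm]\dfrac{s+4}{4\sqrt s},&s\ge4.\end{cases}$$

### 4.1 The upper bound

For fixed $\lambda\in\Lambda$, we write $\mathbb E$ for the average over $i$ with weights $\lambda_i$.

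**Lemma 4.1** *Let $p\ge1$, and let $Q_i$ be symmetric matrices with $0\preceq Q_i\preceq4pI$. Suppose that the vectors $w$, $e_i$ and $\bar e=\mathbb Ee_i$ satisfy*
$$\langle w+\mathbb EQ_i(w-e_i),w-\bar e\rangle\le0,\qquad\mathbb E\langle Q_ie_i,e_i-\bar e\rangle\le0.\tag{8}$$
*Then $\|w\|^2\le\frac{(p+1)^2}{4p}\,\mathbb E\|e_i\|^2$.*

*Proof* Put $u=w-\bar e$, $\delta_i=e_i-\bar e$, $c=(p-1)/2$ and $\gamma=c(p+1)/(2p+1)$. We have
$$u+p\delta_i-ce_i=(u-c\bar e)+\tfrac{p+1}2\delta_i,\qquad\mathbb E\delta_i=0.$$
Expanding the squares gives
$$\frac{(p+1)^2}{4}\mathbb E\|e_i\|^2-p\|w\|^2=\mathbb E\|u+p\delta_i-ce_i\|^2-(p+1)\langle w,u\rangle.$$
By (8), the right side is at least the average of
$$\|u+p\delta_i-ce_i\|^2+(p+1)\langle Q_i(u-\delta_i),u\rangle+\gamma\langle Q_ie_i,\delta_i\rangle.$$
In an orthonormal eigenbasis of $Q_i$, this expression is a sum of scalar forms
$$\Psi_s(u,\delta,e)=(u+p\delta-ce)^2+s\big[(p+1)(u-\delta)u+\gamma e\delta\big],\qquad0\le s\le4p.$$
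Clearly $\Psi_0\ge0$. With $X=(2p+1)u-p\delta$, direct expansion gives
$$\Psi_{4p}=X^2-\frac{2}{2p+1}X(ce)+(ce)^2\ge0.$$
Since $\Psi_s$ is affine in $s$, it is nonnegative for all $s\in[0,4p]$. ∎

**Theorem 4.1** *Let every $f_i$ have an $M$-Lipschitz gradient, and let (1) hold uniformly with $k_i\le k$. Then, for all $\lambda\in\Lambda$ and $\rho>0$,*
$$\big\|\Pi^{\rho f_\lambda}_{K(x)}z-\Pi^{\rho f_\lambda}_{K(x')}z\big\|\le A(\rho M)\,k\,\|x-x'\|\qquad\forall x,x',z.$$

*Proof* Replacing $f_i$ by $\rho f_i$, we may assume $\rho=1$. Enlarging $M$ if necessary, we may also assume $M=4p$ with $p\ge1$. Parametrize $[x,x']$ by arc length $t\in[0,T]$, and put
$$P(t,\zeta)=P_{K_t}\zeta,\qquad Y(t,z)=\Pi^{f_\lambda}_{K_t}z.$$

*Step 1: preliminary Lipschitz bounds.* Letting the parameter in (1) tend to zero shows that $P$ is $k$-Lipschitz in $t$. The point $Y(t,z)$ is the fixed point of
$$y\mapsto P\Big(t,\frac{z+My-\nabla f_\lambda(y)}{1+M}\Big),$$
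which is a contraction with constant $M/(1+M)$. Hence $Y$ is Lipschitz in $(t,z)$.

The map $\Theta(t,z)=(t,z-\nabla f_\lambda(Y(t,z)))$ is therefore a bi-Lipschitz bijection of $(0,T)\times\mathbb R^n$. It satisfies
$$Y=P\circ\Theta,\qquad\Theta^{-1}(t,\zeta)=\big(t,\zeta+\nabla f_\lambda(P(t,\zeta))\big).$$

*Step 2: a chain rule.* At almost every $(t,\zeta)$, the maps $P$ and $\nabla f_i\circ P$ are differentiable, and
$$D(\nabla f_i\circ P)=Q_i\,DP\quad\text{with }Q_i\text{ symmetric and }0\preceq Q_i\preceq MI.\tag{9}$$
Differentiability follows from Rademacher's theorem. To obtain $Q_i$, let $f_i^\varepsilon$ be mollifications of $f_i$, and take a weak* limit in $L^\infty$ of $\nabla^2f_i^\varepsilon\circ P$ along a sequence $\varepsilon\to0$. Symmetry and the matrix bounds pass to the limit. The identity
$$D(\nabla f^\varepsilon_i\circ P)=(\nabla^2f_i^\varepsilon\circ P)\,DP$$
passes to the limit in distributions, which proves (9).

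*Step 3: linearization.* Fix a point $(t,\zeta)$ as in Step 2. Put $y=P(t,\zeta)$, $\nu=\zeta-y$, $\pi=\partial_tP$ and $J=\partial_\zeta P$. Firm nonexpansiveness gives $\langle J\eta,\eta-J\eta\rangle\ge0$ for all $\eta$. Thus
$$\Gamma=\{(\pi+J\eta,\ \eta-\pi-J\eta):\eta\in\mathbb R^n\}$$
is an affine subspace of $\mathbb R^n\times\mathbb R^n$ and a monotone relation.

The bi-Lipschitz map $\Theta^{-1}$ is differentiable at $(t,\zeta)$. Hence $\Theta$ and $Y$ are differentiable at $(t,z)=\Theta^{-1}(t,\zeta)$. Write $\partial_t\Theta=(1,\eta)$ and $w=\partial_tY$ there. The chain rule gives $w=\pi+J\eta$ and $\eta=-\mathbb EQ_iw$. Therefore
$$(w,\,-w-\mathbb EQ_iw)\in\Gamma.\tag{10}$$

Next fix $i$ and $\sigma>0$. For small $s>0$ let
$$y_s=\Pi^{\sigma f_i}_{K_{t+s}}[y+\sigma(\nabla f_i(y)+\nu)],\qquad\nu_s=\nu-\nabla f_i(y_s)+\nabla f_i(y)-\frac{y_s-y}\sigma.$$
Then $\|y_s-y\|\le ks$ by (1), and $\nu_s\in N_{K_{t+s}}(y_s)$. Thus $\zeta_s=y_s+\nu_s$ satisfies $y_s=P(t+s,\zeta_s)$ and $\|\zeta_s-\zeta\|=O(s)$.

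Choose a sequence $s\downarrow0$ along which $(\zeta_s-\zeta)/s$ converges. By (9), the limit $e$ of $(y_s-y)/s$ satisfies $\|e\|\le k$ and $(e,-Q_ie-e/\sigma)\in\Gamma$. Letting $\sigma\to\infty$ along a subsequence, we obtain $e_i$ with
$$\|e_i\|\le k,\qquad(e_i,-Q_ie_i)\in\Gamma.\tag{11}$$

*Step 4: conclusion.* Since $\Gamma$ is affine, it contains $(\bar e,-\mathbb EQ_ie_i)$. Monotonicity between this point and (10) is the first inequality in (8). Monotonicity between this point and (11), averaged over $i$, is the second. Lemma 4.1 gives $\|w\|\le A(M)k$.

Because $\Theta^{-1}$ maps null sets to null sets, $\|\partial_tY\|\le A(M)k$ almost everywhere. Integration in $t$ proves the theorem for almost every $z$, and continuity extends it to every $z$. ∎

### 4.2 Sharpness and the uniqueness threshold

**Example 4.1** Let $n\ge3$, $p>1$, $a=\sqrt{2p+1}$ and $g=\sqrt{2p-2}$. Put
$$f_{1,2}(y)=\tfrac12(y_1\pm ay_2-gy_3)^2,\qquad K(x)=\{y:y_3=c(x)\},$$
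where $c:\mathbb R^n\to\mathbb R$ is Lipschitz. The gradients have Lipschitz constant $M=1+a^2+g^2=4p$.

The two functions are invariant under translations along the respective vectors
$$\Big(\frac g{1+a^2},\ \pm\frac{ag}{1+a^2},\ 1,\ 0,\dots,0\Big).$$
Both vectors have length $\ell=\sqrt{2p/(p+1)}$. By Lemma 2.3, (1) holds uniformly with $k=\ell\operatorname{Lip}(c)$.

Write $\lambda=(\frac{1+\theta}2,\frac{1-\theta}2)$ with $|\theta|\le1$. Solving two linear equations gives $\Pi^{f_\lambda}_{K(x)}0=c(x)y(\theta)$, where
$$y_1(\theta)=g\,\frac{1+a^2-\theta^2a^2}{2+2a^2-\theta^2a^2}\in\Big(0,\frac g2\Big],\qquad y(0)=w:=\Big(\frac g2,0,1,0,\dots,0\Big).\tag{12}$$
Since $\|w\|^2=(p+1)/2$, we have $\|w\|/\ell=A(M)$.

After rescaling the $f_i$, this shows that the factor in Theorem 4.1 is attained for every $\rho M>4$, already with two quadratic criteria. For $\rho M\le4$ it is attained with $f_i=0$.

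**Corollary 4.1** *Assume (H1) and the hypotheses of Theorem 4.1, with $M>0$.*

(a) *If $k(L_i+lM/4)<\mu_i$ for all $i$, then the conclusions of Lemma 2.2 hold.*

(b) *If $h(x)=x$ and $F_i(x)=x-z_i$, they hold whenever $kA(M)<1$.*

(c) *The threshold in (b) is exact for every $n\ge3$ and $M>4$. There is such a problem with $m=2$ and $k=1/A(M)<1$ that satisfies (H1)–(H3) and has a line of solutions.*

*Proof* For (a), use Theorem 4.1 and Lemma 2.1 with $\rho=4/M$. In (b) we have $s_\lambda(x)=\Pi^{f_\lambda}_{K(x)}(\sum\lambda_iz_i)$, so Theorem 4.1 applies with $\rho=1$.

For (c), take Example 4.1 with $z_i=0$ and $c(x)=\langle x,w\rangle/\|w\|^2$. Then $k=1/A(M)$, and $0$ solves both components. By (12), every multiple of $w$ is a fixed point of $s_{(1/2,1/2)}$. ∎

For $M\le4$, the condition in (b) is the scalar condition $k<1$. In that range nothing is lost in passing to the vector problem.

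## 5 Solution sets and error bounds in higher dimensions

### 5.1 Prescribed solution sets

We first construct convex functions whose minimizers lie near the origin, but whose Pareto set contains the unit sphere and has no point outside the unit ball.

**Lemma 5.1** *Let $d\ge2$. There are unit vectors $u_1,\dots,u_m\in\mathbb R^d$, with $m$ depending only on $d$, having the following property. For each $b\in(0,1)$ there are positively $2$-homogeneous functions $\psi_i$ with Lipschitz gradients such that each $\psi_i-\|\cdot\|^2$ is convex and, for every $r\ge0$, the inclusion*
$$0\in\operatorname{conv}\{\nabla\psi_i(y-rbu_i):1\le i\le m\}\tag{13}$$
*holds when $\|y\|=r$ and fails when $\|y\|>r$.*

*Proof* *Step 1: a planar profile.* Choose a smooth function $\alpha:[0,\pi]\to[0,\pi]$ such that

- $\alpha'>0$ and $t\le\alpha(t)\le t+\pi/2$;
- $\alpha(t)=t$ near $0$ and near $\pi$;
- $\alpha(t)=t+\pi/2$ on $[\pi/6,\pi/3]$.

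This is possible because $\alpha(t)-t$ has an interval of length $2\pi/3$ in which to decrease by $\pi/2$. Extend $\alpha(t)-t$ to an odd $2\pi$-periodic function.

In $\mathbb R^2$ put
$$y(t)=(\cos t,\sin t),\qquad v(t)=y(t)-(b,0),\qquad\nu(t)=(\cos\alpha(t),\sin\alpha(t)).$$
The function
$$D(t)=\langle\nu,v\rangle=\cos(\alpha-t)-b\cos\alpha$$
is even and positive. Indeed, on $[0,\pi]$ it is at least $(1-b)\cos\alpha$ when $\alpha<\pi/2$, it equals $\sin t>0$ when $\alpha=\pi/2$, and it is at least $-b\cos\alpha$ when $\alpha>\pi/2$.

Define a positively homogeneous function $N$ on $\mathbb R^2$ by
$$\log N(v(t))=\int_0^t\frac{\sin(\alpha(s)-s)}{D(s)}\,ds.$$
The integrand is odd and periodic. Hence $N$ is well defined, smooth and positive away from $0$, and even in its second variable. Taking inner products with the basis $v,y'$ verifies that
$$\nabla N(v(t))=\frac{N(v(t))}{D(t)}\,\nu(t).\tag{14}$$

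By homogeneity, $\nabla^2N(v)=c(t)\,v^\perp(v^\perp)^{\mathsf T}$ for a scalar $c(t)$, where $\perp$ denotes counterclockwise rotation by a right angle. Differentiating (14) and pairing with $\nu^\perp$ gives
$$c(t)(1-b\cos t)D=N\alpha'/D.$$
Thus $c(t)>0$. The Hessian
$$\nabla^2(N^2)=2\nabla N\nabla N^{\mathsf T}+2N\nabla^2N$$
is therefore positive definite away from $0$, and it is homogeneous of degree zero. Hence there are a positive multiple $\Psi$ of $N^2$ and a constant $C$ such that $\Psi-\|\cdot\|^2$ and $C\|\cdot\|^2-\Psi$ are convex.

*Step 2: rotation about an axis.* For a unit vector $u\in\mathbb R^d$ put
$$\psi_u(v)=\Psi\big(\langle v,u\rangle,\|v-\langle v,u\rangle u\|\big).$$
This substitution preserves convexity of functions that are even in their second variable. Thus $\psi_u-\|\cdot\|^2$ and $C\|\cdot\|^2-\psi_u$ are convex, and so $\psi_u$ has a Lipschitz gradient. By (14), for every unit vector $y$:

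(i) $\langle\nabla\psi_u(y-bu),y\rangle\ge0$;

(ii) if the angle between $y$ and $u$ lies in $[\pi/6,\pi/3]$, then $\nabla\psi_u(y-bu)$ is a positive multiple of $\langle u,y\rangle y-u$.

*Step 3: choice of axes.* Given a unit vector $y$, take $d$ unit vectors at angle $\pi/4$ from $y$ whose projections onto $y^\perp$ form a regular simplex centered at $0$. They form a basis in which $y$ has positive coordinates. Nearby unit vectors also have positive coordinates, and their angles with the basis vectors lie in $[\pi/6,\pi/3]$.

By compactness of the sphere, there are $u_1,\dots,u_m$ such that every unit vector $y$ is a nonnegative combination $\sum\theta_iu_i$ involving only axes to which (ii) applies. Put $\psi_i=\psi_{u_i}$. Since
$$\sum_i\theta_i\big(\langle u_i,y\rangle y-u_i\big)=0,$$
(ii) proves (13) for $r=\|y\|=1$.

If $\|y\|>1$, write $y-bu_i=s(y_0-bu_i)$ with $\|y_0\|=1$ and $s>1$. By (i) and Euler's identity,
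$$\langle\nabla\psi_i(y-bu_i),y\rangle\ge2s(s-1)\psi_i(y_0-bu_i)>0$$
for every $i$. Thus (13) fails for $r=1$. Homogeneity gives both assertions for all $r>0$, and Euler's identity gives them for $r=0$. ∎

**Theorem 5.1** *For each $n\ge3$ there is $m$ with the following property. Let $\varepsilon\in(0,1)$, and let $S\subset\mathbb R^{n-1}$ be any closed set containing $0$. Then there is a VIMQVI in $\mathbb R^n$ with $m$ criteria such that:*

(a) *$F_i(x)=x$, the map $h-I$ is $\varepsilon$-Lipschitz, the $f_i$ have Lipschitz gradients, and the sets $K(x)$ are parallel hyperplanes;*

(b) *(H1)–(H3) hold with common solution $0$, and (1) holds uniformly with $k_i\le\varepsilon$;*

(c) *$\mathrm{Sol}=S\times\{0\}$.*

*Proof* Put $d=n-1$ and $\eta=\varepsilon/8$, and apply Lemma 5.1 with $b=\eta^2$. For $(y,t)\in\mathbb R^d\times\mathbb R$ define
$$f_i(y,t)=\psi_i(y-\eta tu_i)-\tfrac12\|y\|^2+\eta^2t^2.$$
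This function has a Lipschitz gradient. It is convex because
$$f_i(y,t)=(\psi_i-\|\cdot\|^2)(y-\eta tu_i)+\tfrac12\|y-2\eta tu_i\|^2.$$

Write $x=(\tilde x,x_n)$ and set
$$r(\tilde x)=\|\tilde x\|-d(\tilde x,S),\qquad K(x)=\mathbb R^d\times\{\eta r(\tilde x)\},\qquad h(x)=(\tilde x,\ x_n+\eta\|\tilde x\|).$$
The function $r$ is $2$-Lipschitz and satisfies $0\le r(\tilde x)\le\|\tilde x\|$, with equality on the right exactly on $S$. With $F_i(x)=x$, (H1) holds with $L_i=1$, $l=1+\eta$ and $\mu_i=1-\eta$.

To verify (1), put $v=y-\eta tu_i$. Then
$$\nabla_yf_i(y,t)=(\nabla\psi_i-I)(v)-\eta tu_i.$$
The map $\nabla\psi_i-I$ is continuous and strongly monotone with modulus $1$, so it is a bijection with a nonexpansive inverse. Given $(y,t)$ and $t'$, there is therefore $y'$ with
$$\nabla_yf_i(y',t')=\nabla_yf_i(y,t),\qquad\|y'-y\|\le2\eta|t'-t|.$$
The normal cones of the hyperplanes absorb the last coordinate of the gradient. Lemma 2.3 now gives (1) uniformly, with
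$$k_i=2\eta(1+2\eta)\le\varepsilon/2<\mu_i/L_i.$$
Since $0$ solves every component, (b) follows.

Finally, $h(x)\in K(x)$ means that $x_n=-\eta\,d(\tilde x,S)$. Such a point solves $(\mathrm{IMQVI})^\lambda$ exactly when
$$0=\tilde x+\sum_i\lambda_i\nabla_yf_i(\tilde x,\eta r(\tilde x))=\sum_i\lambda_i\nabla\psi_i\big(\tilde x-r(\tilde x)bu_i\big).$$
By Lemma 5.1, such a $\lambda$ exists if and only if $\|\tilde x\|=r(\tilde x)$, that is, $\tilde x\in S$. This proves (c). ∎

In Theorem 5.1, closed subsets of a hyperplane cannot be replaced by arbitrary closed subsets of $\mathbb R^n$.

**Proposition 5.1** *Under (H1) and (H2), a totally disconnected solution set has Hausdorff dimension at most $n-1$.*

*Proof* Let $u=h(x)$ and $u'=h(x')$ be boundary points of $K(x)$ and $K(x')$, with unit normals $\nu$ and $\nu'$. By the Hausdorff estimate for $K$ and (2), both $\langle\nu,u'-u\rangle$ and $\langle\nu',u-u'\rangle$ are at most $q\|u-u'\|$. If $\nu$ and $\nu'$ lie within $(1-q)/2$ of a unit vector $e$, it follows that
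$$|\langle e,u-u'\rangle|\le\tfrac{1+q}2\|u-u'\|.$$
All such points $u$ therefore lie on finitely many Lipschitz graphs over hyperplanes. Since $h$ is bi-Lipschitz, the corresponding points $x$ form a set of dimension at most $n-1$.

The remaining solutions lie in the open set $U=\{x:h(x)\in\operatorname{int}K(x)\}$. In $U$, $\mathrm{Sol}$ agrees with the solution set of the unconstrained problem. By strong monotonicity, that set is a continuous image of $\Lambda$ and hence is path connected. If $\mathrm{Sol}$ is totally disconnected, $\mathrm{Sol}\cap U$ therefore has at most one point. ∎

### 5.2 Failure of error bounds

Even a unique solution does not restore the error bounds of Section 3.

**Theorem 5.2** *Let $n\ge3$ and $\varepsilon\in(0,1)$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)\to0$ as $s\downarrow0$. There is a VIMQVI with two quadratic convex terms and $F_i=h=I$ such that (H1)–(H3) hold, (1) holds uniformly with $k_i\le\varepsilon$, and $\mathrm{Sol}=\{0\}$, but*
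$$\frac{\omega(V(x_t))}{d(x_t,\mathrm{Sol})}\to0$$
*along a curve of feasible points $x_t\to0$. Here $V$ is any of $\hat r_\rho$, $\hat\phi_\rho$ and $\hat G_{\alpha\beta}$, with any fixed parameters.*

*Proof* Choose a nondecreasing function $\vartheta:(0,\infty)\to(0,1]$ with $\omega(\vartheta(t))\le t^2$. Let $\chi$ be the odd function with
$$\chi(t)=t-\int_0^t\vartheta(s)\,ds\qquad(t\ge0).$$
Then $\chi$ is nonexpansive, and $|\chi(t)|<|t|$ for $t\ne0$.

Take Example 4.1 with $c(x)=\chi(2x_1/g)$. We may use $k=2\ell/g$, which is at most $\varepsilon$ for large $p$. The origin solves both components. By (12), every solution has the form $ty(\theta)$ with $t=\chi(2ty_1(\theta)/g)$. This forces $t=0$, so $\mathrm{Sol}=\{0\}$.

For $t>0$, the point $x_t=(gt/2,0,\chi(t),0,\dots,0)$ is feasible, and $d(x_t,\mathrm{Sol})\ge gt/2$. For $\lambda=(1/2,1/2)$,
$$\delta_t:=\|x_t-s_\lambda(x_t)\|=\tfrac g2(t-\chi(t))\le\tfrac g2t\vartheta(t).$$
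With the set $K(x_t)$ held fixed, the residual is $(2+\rho)$-Lipschitz and vanishes at $s_\lambda(x_t)$. Hence $\hat r_\rho(x_t)=O(\delta_t)$, and (4) gives $\hat G_{\alpha\beta}(x_t)=O(\delta_t^2)$.

The part of $x_t+\nabla f_\lambda(x_t)$ parallel to $K(x_t)$ has norm $2\delta_t$. Convexity of $f_\lambda$ therefore gives $\hat\phi_\rho(x_t)\le2\rho\delta_t^2$.

In all three cases $V(x_t)\le\vartheta(t)$ for small $t$. Thus $\omega(V(x_t))\le t^2$, which proves the claim. ∎

## 6 Concluding remarks

The componentwise hypotheses (H1) and (H2) guarantee that every scalarization of VIMQVI is uniquely solvable when $n\le2$, and they do not when $n\ge3$. In higher dimensions the functions of [10] can miss every point of a prescribed closed subset of a hyperplane except the common solution. For convex terms with Lipschitz gradients and a uniform projection condition, the worst effect of averaging the criteria on the projection constant is exactly the factor $A(\rho M)$.

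Three quantitative questions remain open. We have not determined the least number of criteria in Theorem 5.1. We do not know the best factor in Theorem 4.1 when (1) is assumed for only one value of $\rho$. Finally, the threshold in Corollary 4.1 is proved exact only for $h=I$ and $F_i=I-z_i$; for general strongly monotone couples, part (a) is a sufficient condition.

## References

1. Noor, M.A., Oettli, W.: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche **49**, 313–331 (1994)
2. Nesterov, Yu., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
3. Wachsmuth, G.: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. Calc. Var. Partial Differ. Equ. **59**, 82 (2020)
4. Aussel, D., Gupta, R., Mehra, A.: Gap functions and error bounds for inverse quasi-variational inequality problems. J. Math. Anal. Appl. **407**, 270–280 (2013)
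5. Li, X., Zou, Y.-Z.: Existence result and error bounds for a new class of inverse mixed quasi-variational inequalities. J. Inequal. Appl. **2016**, 42 (2016)
6. Wu, K.-Q., Huang, N.-J.: The generalised $f$-projection operator with an application. Bull. Aust. Math. Soc. **73**, 307–317 (2006)
7. Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745–765 (1998)
8. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497–510 (2010)
9. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333
10. Wang, Z.-B., Chen, Z.-Y., Chen, Z.: Gap functions and error bounds for vector inverse mixed quasi-variational inequality problems. Fixed Point Theory Appl. **2019**, 14 (2019)
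11. Chang, S.-S., Salahuddin, Wang, L., Wang, G., Ma, Z.L.: Error bounds for mixed set-valued vector inverse quasi-variational inequalities. J. Inequal. Appl. **2020**, 160 (2020)
12. Zamani, M., Glineur, F., Hendrickx, J.M.: On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467
13. Solodov, M.V.: Merit functions and error bounds for generalized variational inequalities. J. Math. Anal. Appl. **287**, 405–414 (2003)
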